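# End-to-End Set Stability of Black-Box Conformal Prediction via Transduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The set stability of a conformal method is the variance, over the data, of its average set size. Existing guarantees hold the score fixed, so they omit the variability caused by training or localizing it on target labels. We bound set stability over all target data for an arbitrary black-box method that uses $n$ labels. Sets may be randomized, and sizes lie in $[0,1]$. We assume a source model whose conditional label law dominates the target's up to a factor polynomial in $n$; with polynomially many classes, the uniform model suffices.

Given $2n$ labels, $n^2$ unlabeled covariates and $e^{O(n)}$ refits, our wrapper has set stability $n^{-1+o(1)}$ and finite-sample marginal or group-conditional coverage. Its expected size exceeds that of the base method, charged for training-conditional undercoverage, by at most $n^{-1/2+o(1)}$. Without unlabeled data, these guarantees require $n^{2-o(1)}$ labels at coverage levels of 90% or more. At such levels, with $r\le n$ extra labels, $m$ unlabeled covariates and $M\ge n^6$ refits, we prove a minimax lower bound of order
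$$\min\Big\{1,\ \frac{n}{r\min(r,\log M)}+\frac{n}{n+m}\Big\}.$$
It is attained up to logarithmic factors when $m\ge n^3$, and up to $n^{o(1)}$ when $r=n$.

## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns $n$ labeled examples from a distribution $P$ into a set $\widehat C(X)$ that contains a new label with probability at least $1-\alpha$. Methods are usually compared by expected size, although a user sees only one dataset. Min, Peng and Zou (2026) therefore introduced ***set stability***, the variance of $L(\widehat C)$ across datasets, where $L(\widehat C)$ is the size averaged over test covariates. They proposed improving it with unlabeled target covariates and a model fitted to a related source task.

Their analysis splits this variance into a part due to the score and a part due to calibration, and bounds the second. If the score is fitted, fine-tuned or localized on target labels, the first part can be of constant order, however large $n$ is. It depends on the learning algorithm, about which conformal prediction assumes nothing. This leaves two questions. Can an arbitrary method be made stable from end to end without losing coverage or efficiency? Are unlabeled data needed to do so?

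For bounded sizes and randomized sets, the answer to both is yes. Our contributions are as follows.

(i) We construct a wrapper for any base method. It has finite-sample coverage over a prescribed finite family of groups or localizing weights of mass at least a given $p$, whatever the source model (Theorem 4.1).

(ii) We bound its set stability and expected size when the target-to-source ratio of conditional label densities is at most a known $B$ (Theorem 4.4). The bound depends on $B$ only through $\log B$. It needs no smoothness, no lower bound on a score density, and no algorithmic stability. For polynomial $B$, doubling the labels and adding $n^2$ unlabeled covariates gives variance $n^{-1+o(1)}$, using exponentially many refits.

(iii) For $\alpha\le1/10$, we show that unlabeled data, extra labels, a bound on $B$ and many refits are each necessary (Theorem 4.6). The upper and lower bounds nearly match when unlabeled data are abundant or the labels are doubled (Corollary 4.7).

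These results describe what is statistically possible. The wrapper is not computationally practical, and (iii) shows that no efficient black-box wrapper can achieve a polynomial rate.

### 1.1 Related Works

**Set stability:** The closest work is Min et al. (2026), whose criterion and data sources we adopt. Their variance bound is conditional on the score and assumes a smooth parametric model. Wang et al. (2026) also fix the score, and reduce the limiting variance by a constant factor using moments estimated from unlabeled data. Bashari et al. (2026) use synthetic data under a coverage tolerance. Papamichalis et al. (2026) make the threshold replicable by randomized rounding. All of these concern calibration. We know of no earlier vanishing bound that includes arbitrary training and uses $O(n)$ labels.

**Conditional coverage:** Localized calibration is developed by Guan (2023) and Gibbs et al. (2025), and we use the latter's description of coverage through weight functions. Training-conditional coverage is studied by Vovk (2012) and Bian and Barber (2023).

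**Stability of black-box algorithms:** Soloff et al. (2024) prove that bagging makes the mean squared effect of deleting one observation $O(1/n)$. Summing these effects gives only a constant bound on the variance. Wrappers that make black-box statistics differentially private trade data against calls, and can need exponentially many calls (Linder et al., 2025; Steinke and Steinke, 2025). They release a private estimate of a number, whereas we must return a predictor whose population size concentrates.

**Semi-supervised learning:** Golovnev et al. (2019) and Göpfert et al. (2019) exhibit problems where unlabeled data improve learning rates. Hopkins et al. (2022) run a learner on guessed labelings of unlabeled data and validate the outputs, in order to reduce agnostic to realizable learning. We borrow this idea, but use guesses only to perturb a real sample.

**Tools:** Our selection penalty is an Occam bound (Blumer et al., 1987), and our extrapolation is a form of generalized jackknife (Schucany et al., 1971). Lemma B.1 is a subsampling analogue of the reverse logarithmic Sobolev inequality (Bakry et al., 2014). Its proof uses the simplest case of entropic independence (Anari et al., 2022) and the iteration of Aida and Stroock (1994).

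## 2 Formulation and Motivation

Size is measured by a probability measure $\nu$ on $\mathcal Y$, such as normalized counting measure or normalized length on a bounded interval. A prediction set is a measurable function $C:\mathcal X\times\mathcal Y\to[0,1]$. At test time we draw $U\sim\mathrm{Unif}[0,1]$ and report $\{y:C(X,y)>U\}$. Its average size is
$$L(C)=\iint C(x,y)\,\nu(dy)\,P_X(dx).$$
Thus $(1-\tau)C+\tau$ has the size and coverage of the rule that reports $\mathcal Y$ with probability $\tau$ and $C$ otherwise.

To express localization, fix a nonempty finite family $\mathcal G$ of weights $g:\mathcal X\to[0,1]$ and a number $p\in(0,1]$. For $(X,Y)\sim P$, define
$$R_g(C)=\mathbb E\big[g(X)\{1-\alpha-C(X,Y)\}\big],\qquad D(C)=\max_{g\in\mathcal G}R_g(C)_+ .$$
A data-dependent set $\widehat C$ has *$g$-weighted coverage* if $\mathbb E R_g(\widehat C)\le0$. We ask for this whenever $\mathbb Eg(X)\ge p$. The choice $\mathcal G=\{1\}$, $p=1$ gives marginal coverage. Indicators give group-conditional coverage, and kernels give local coverage.

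A *base method* $\mathcal A$ is any measurable, possibly randomized map from $(\mathcal X\times\mathcal Y)^n$ to prediction sets. It includes all training, tuning and calibration. With $\mathcal L_n\sim P^n$ and $\rho=1/(\alpha p)$, our benchmark is
$$\ell(\mathcal A)=\mathbb E\,\Phi(\mathcal A(\mathcal L_n)),\qquad \Phi(C)=L(C)+\rho D(C).\tag{1}$$

**Remark 2.1.** The second term charges $\mathcal A$ for training-conditional undercoverage. For $\mathcal G=\{1\}$ and split conformal prediction with any learned score and $n_c$ calibration points, the charge is at most $\rho/(2\sqrt{n_c})$. The same holds for calibration within the cells of a partition, with $\mathcal G$ their indicators. See Appendix A.2.

A *wrapper* observes $n+r$ labeled examples from $P$ and a sample $\mathcal U_m$ of $m$ covariates from $P_X$, all independent. It can sample from a source model $\Gamma(dy\mid x)$, and can call $\mathcal A$ at most $M$ times on inputs of its choice. Everything computed from source data is fixed. The variance $\mathrm{Var}\,L(\widehat C)$ is taken over all target data and all random seeds of the wrapper and of $\mathcal A$. Only the test point and $U$ are averaged inside $L$.

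A natural wrapper averages $\mathcal A$ over subsamples and seeds. Its size is a U-statistic with variance at most $n/\{4(n+r)\}$ (Hoeffding, 1948), so this bound needs about $n^2$ labels to reach $1/n$. The obstacle is a rare, informative example. If it appears in half of all datasets, no resampling helps the other half. A large unlabeled sample does contain its covariate, and the source model can guess its label. The next section turns this observation into a construction for every base method.

## 3 Methodology

The wrapper first searches for a small valid set. It then computes a size budget that varies little across datasets, and enlarges the set to that budget. Assume
$$4\le r\le n,\qquad 2n\le m\le n^3,\qquad M\ge n^6.\tag{2}$$
Any further unlabeled points can be discarded. Put $b=\lfloor r/4\rfloor$, $n_1=n+b$ and $n_2=n+2b$. Split the labeled data into a fitting sample $\mathcal F$ of size $n_2$, a validation sample of size $b$, and a sizing sample of size $b$. Write $\widehat L,\widehat R_g,\widehat D,\widehat\Phi$ for the quantities of Section 2 under the empirical law of the validation sample. The remaining parameters are given in Section 3.1.

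Attach a list of $W$ labels to every point $v\in\mathcal F\cup\mathcal U_m$. For an unlabeled point, the entries are independent draws from $\Gamma(\cdot\mid X_v)$. For a fitting point, they are $W-1$ such draws, with $Y_v$ inserted at a uniform position.

**The search.** Let $V$ be a pool of points with lists, and let $S\subseteq V$ consist of $n_1$ labeled points. The routine $\mathrm{Search}(S,V)$ generates independent candidates $C_1,\dots,C_{\lfloor e^\kappa\rfloor}$, each as follows.

1. Draw a uniform ordered $n$-tuple of distinct points of $S$, with their labels.
2. Treat the positions independently. Keep a position with probability $1-\eta|V|$. Otherwise overwrite it with $X_v$ and a uniform entry of the list of $v$, where $v$ is uniform in $V$.
3. Apply $\mathcal A$ to the result.

The routine returns an index $i^*$ attaining the inner minimum below, together with the value
$$F(S,V)=\min\Big\{1,\ \min_i\Big[\widehat\Phi(C_i)+\sqrt{\log i/\kappa}\Big]\Big\}.\tag{3}$$
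The penalty pays for selection on the validation sample. It also makes $F(S,V)$ nearly independent of which points of $V$ are labeled (Lemma 4.3).

**The budget.** Averaging (3) over disjoint unlabeled batches reduces the randomness of those batches. It does not reduce the randomness of the fitting sample, which every pool shares. We therefore vary the number $k$ of fitting points in the pool and extrapolate to $k=0$, with nodes $k_l$ and weights $w_l$.

---

**Algorithm 1** End-to-end stabilization via transduction

**Input:** labeled and unlabeled target data, base method $\mathcal A$, source model $\Gamma$, family $\mathcal G$, levels $\alpha,p$, call budget $M$, a number $B\ge1$, and an integer $1\le q\le b$.

1. Let $S_0$ be the first $n_1$ points of $\mathcal F$. Run $\mathrm{Search}(S_0,\mathcal F\cup\mathcal U_m)$ and set
$$C^\circ=(1-\tau_1)C_{i^*}+\tau_1,\qquad \tau_1=\min\Big\{1,\ \rho\Big[\widehat D(C_{i^*})+\sqrt{\log i^*/b}+\zeta\Big]\Big\}.$$
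2. Take disjoint batches $U_1,\dots,U_J\subseteq\mathcal U_m$, each consisting of $N$ consecutive points.
3. Independently for each $0\le l<q$ and $1\le j\le J$, draw a uniform $k_l$-subset of $\mathcal F$ and a uniform $n_1$-subset $S_{lj}$ of it. Let $V_{lj}$ consist of these $k_l$ points and the first $N-k_l$ points of $U_j$. Run $\mathrm{Search}(S_{lj},V_{lj})$.
4. Compute the budget $\widehat\mu=\sum_l w_l\,J^{-1}\sum_jF(S_{lj},V_{lj})$.
5. Let $\widehat s$ be the average size of $C^\circ$ on the sizing sample. Take the least $\tau_2\in[0,1]$ such that $(1-\tau_2)\widehat s+\tau_2=\max\{\widehat s,\widehat\mu\wedge1\}$.

**Return:** $\widehat C=(1-\tau_2)C^\circ+\tau_2$.

---

### 3.1 Parameter Selection

For the search, take
$$W=\lceil Bmn^2\rceil,\quad \eta=\frac1{2mn^2},\quad \kappa=\min\Big\{\frac{\log M}2,\frac b{(1+\rho)^2}\Big\},\quad \zeta=\sqrt{\frac{\log(4n|\mathcal G|)}{2b}}.$$
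For the budget, take
$$N=\big\lceil n_2(m/n_2)^{1/(q+1)}\big\rceil,\quad J=\lfloor m/N\rfloor,\quad k_l=n_1+l\lfloor b/q\rfloor,\quad w_l=\prod_{l'\ne l}\frac{k_{l'}}{k_{l'}-k_l}.$$
Then $k_l\le n_2\le N\le m$. Every pool has at most $2m$ points, so $\eta|V|\le n^{-2}$. The number of calls is at most $(qJ+1)e^\kappa\le n^3\sqrt M\le M$.

## 4 Theoretical Analysis

Write $K=\min(r,\log M)$. All statements about Algorithm 1 assume (2). We begin with coverage, which needs no condition on the source model or the base method.

**Theorem 4.1.** *For all $P$, $\Gamma$ and $\mathcal A$, Algorithm 1 has $g$-weighted coverage for every $g\in\mathcal G$ with $\mathbb Eg(X)\ge p$. Moreover, with probability at least $1-1/n$, $R_g(\widehat C)\le0$ for all such $g$ simultaneously.*

For stability, the source model must be able to guess a target label occasionally.

**Assumption 4.2.** For $P_X$-almost every $x$, $P(dy\mid x)\le B\,\Gamma(dy\mid x)$.

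This always holds for finite $\mathcal Y$, uniform $\Gamma$ and $B=|\mathcal Y|$. Appendix A.1 covers regression.

The main step concerns an arbitrary fixed pool. Revealing a different random subset of its labels barely changes the value of the search, even when the two subsets are disjoint.

**Lemma 4.3.** *Fix the validation sample and a pool $V$ with $n_1\le|V|\le2m$. Suppose each point of $V$ has a label, and a list of length $W$ containing that label. Let $\overline F(S,V)$ be the expectation of $F(S,V)$ over the search. For a sufficiently large absolute constant $c$, put*
$$\omega=c\,\rho\log^2(nB)\sqrt{n/(rK)}.$$

*(a) If $S$ is a uniform $n_1$-subset of $V$, then $\mathrm{Var}\,F(S,V)\le\omega^2$.*

*(b) If $S\subseteq V'\subseteq V$ and $|S|=n_1$, then $\overline F(S,V)\le\overline F(S,V')+\omega$.*

**Theorem 4.4.** *Suppose Assumption 4.2 holds. There is an absolute constant $c$ such that the following is true with*
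$$\varepsilon=c\Big(\frac{cn}r\Big)^{q-1}\bigg\{\rho\log^2(nB|\mathcal G|)\sqrt{\frac n{rK}}+\Big(\frac nm\Big)^{\frac q{2q+2}}\bigg\}.$$
*For every base method $\mathcal A$, there is a nonrandom $\mu\le\ell(\mathcal A)+\varepsilon$ with $\mathbb E\{L(\widehat C)-\mu\}^2\le\varepsilon^2$. In particular,*
$$\mathrm{Var}\,L(\widehat C)\le\varepsilon^2,\qquad \mathbb EL(\widehat C)\le\ell(\mathcal A)+2\varepsilon.$$

**Remark 4.5.** Fix $\alpha$ and $p$, let $B$ and $|\mathcal G|$ be at most polynomial in $n$, and let $\log M\ge r$.

- With $r=n$, $m=n^3$ and $q=1$, the variance is $O(n^{-1}\log^4n)$.
- With $r=n$, $m=n^2$ and $q=\lceil\sqrt{\log n}\rceil$, it is $n^{-1+o(1)}$.
- With $q=1$, both the variance and the excess size vanish once $m/n\to\infty$ and $r/(\sqrt n\log^2n)\to\infty$. A vanishing fraction of extra labels is therefore enough.

We turn to lower bounds, with $\mathcal G=\{1\}$ and $p=1$. Call a wrapper *faithful* if, for every $P$ and every base method with distribution-free marginal coverage, it has marginal coverage and satisfies $\mathbb EL(\widehat C)\le\ell(\mathcal A)+1/20$. Some size requirement is needed, because always reporting $\mathcal Y$ has zero variance.

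**Theorem 4.6.** *Fix $\alpha\le1/10$. There is $c_\alpha>0$ such that the following holds for all sufficiently large $n$ and all $r\ge1$, $m\ge0$, $M\ge2$. Let $\mathcal Y$ have eight elements, with $\nu$ and $\Gamma$ uniform. In each of (a) and (b), there is a finite $\mathcal X$ on which every faithful wrapper obeys the stated bound for some split conformal base method and some $P$.*

*(a) $\mathrm{Var}\,L(\widehat C)\ge c_\alpha\, n/(n+r+m)$.*

*(b) If $r\le n$, then $\mathrm{Var}\,L(\widehat C)\ge c_\alpha\min\{1,n/(rK)\}$.*

*(c) If $e^{O(n+r)}$ labels of $\nu$-measure zero are added and $\Gamma$ is uniform on the enlarged space, then (a) holds with the bound $c_\alpha n/(n+r)$, whatever $m$ is.*

By (a), variance $n^{-1+o(1)}$ needs $n^{2-o(1)}$ observations. By Theorem 4.4, only $2n$ of them need labels. By (b), vanishing variance needs $r/\sqrt n\to\infty$, and polynomially many refits cannot beat order $1/\log n$. By (c), unlabeled data lose their worst-case value when $r\le n$ and $\log B$ may be a large multiple of $n$.

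Let $v^*(n,r,m,M)$ be the infimum over faithful wrappers of the worst-case set stability, taken over all $P$ and all base methods with distribution-free marginal coverage. Here there are eight labels, $\nu$ and $\Gamma$ are uniform, and we take the supremum over finite covariate spaces.

**Corollary 4.7.** *Fix $\alpha\le1/10$. Let $n$ be large, $1\le r\le n$ and $M\ge n^6$, and put*
$$v=\min\Big\{1,\ \frac n{r\min(r,\log M)}+\frac n{n+m}\Big\}.$$
*Then $v^*=\Omega(v)$. If $m\ge n^3$, then $v^*=O(v\log^4n)$. If $r=n$, then $v^*\le v\,e^{O(\sqrt{\log n})}$ for every $m$. The implied constants depend only on $\alpha$.*

## 5 Conclusion

For bounded sizes and a dominating source model, transduction can stabilize a whole conformal method, including its training. In the worst case it reduces the number of labels needed for variance $n^{-1+o(1)}$ from nearly quadratic to linear.

The wrapper uses randomized sets and exponentially many refits, and its bound is not informative for small samples. Randomness in the source data is not addressed. When $r\ll n$ and $m\ll n^3$, our bounds do not determine the dependence on $m$. Theorem 4.6(b) also shows that an efficient method with a polynomial rate must use some structure of the learner or the distribution.

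## References

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*.

Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2022). Entropic independence: optimal mixing of down-up random walks. *STOC*.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bashari, M., Lee, Y., Lotan, R. M., Dobriban, E. and Romano, Y. (2026). General synthetic-powered inference. *ICML*. arXiv:2509.20345.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*.

Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis*.

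Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*.

Golovnev, A., Pál, D. and Szörényi, B. (2019). The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. and Urner, R. (2019). When can unlabeled data improve the learning rate? *COLT*.

Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika*.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.

Hopkins, M., Kane, D. M., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. *COLT*. arXiv:2111.04746.

Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. *STOC*.

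Min, Y., Peng, L. and Zou, C. (2026). Stable localized conformal prediction via transduction. arXiv:2605.01452.

Papamichalis, M., Ruane, R. and Papamichalis, T. (2026). Replicable conformal prediction. arXiv:2608.23638.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *Journal of the American Statistical Association*.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*.

Steinke, G. F. and Steinke, T. (2025). Privately estimating black-box statistics. arXiv:2510.00322.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, G., Peng, L., Liu, L. and Zou, C. (2026). Moment-calibrated conformal prediction with side information. arXiv:2610.15268.

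## A Details and Verifications of Assumptions

### A.1 Validation of Assumption 4.2

Suppose $P(\cdot\mid x)$ has density at most $B_0$ with respect to $\nu$. For any fitted source model $\Gamma_0$, the mixture $\Gamma=(\Gamma_0+\nu)/2$ satisfies the assumption with $B=2B_0$. This covers bounded regression with a bounded conditional density. No relation between the source and target covariate laws is needed.

### A.2 Interpretation of the benchmark

Given the score, the training-conditional coverage of split conformal prediction is stochastically at least a $\mathrm{Beta}(k,n_c+1-k)$ variable, where $k=\lceil(1-\alpha)(n_c+1)\rceil$ (Vovk, 2012). If $k=n_c+1$, the coverage is one. The Beta variable has mean at least $1-\alpha$ and variance at most $1/\{4(n_c+1)\}$. Hence $\mathbb ED^2\le1/(4n_c)$ for $\mathcal G=\{1\}$.

Now calibrate separately in the cells of a partition, with masses $p_g$ and calibration counts $n_g$. The same argument gives
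$$\mathbb ED^2\le\sum_gp_g^2\,\mathbb E\frac1{4(n_g+1)}\le\sum_g\frac{p_g}{4n_c}=\frac1{4n_c}.$$

## B Additional Lemmas and Proofs

In B.1–B.4, $c$ denotes an absolute constant that may change between lines, and $\|Z\|=(\mathbb EZ^2)^{1/2}$.

### B.1 Preliminary Lemmas

**Lemma B.1.** *Let $V$ be finite, let $n<k\le|V|$, and let $\Delta\ge1$. Let $f$ map the $n$-subsets of $V$ into $(0,1]$, with $f(T')\le e^\Delta f(T)$ whenever $|T\cap T'|=n-1$. For $|S|\ge n$, let $\bar f(S)$ be the average of $f$ over the $n$-subsets of $S$. Put*
$$a(S)=\sqrt{\log\{1/\bar f(S)\}},\qquad\sigma^2=5\Delta^2k/(k-n).$$
*Then every $k$-subset $S$ satisfies*
$$\sum_{i\in S}\{a(S)-a(S\setminus i)\}^2\le\sigma^2.\tag{4}$$
*If $S$ is a uniform $k$-subset, then $\mathbb E\exp\{|a(S)-\mathbb Ea(S)|/\sigma\}\le32$.*

*Proof.* **Step 1 (entropy).** Fix $S$. Let $\pi$ be uniform on its $n$-subsets, and let $Q$ have density $f/\bar f(S)$ with respect to $\pi$. Since $f\le1$, we have $\mathrm{KL}(Q\|\pi)\le a(S)^2$.

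Put $x_i=\bar f(S\setminus i)/\bar f(S)$ and $\delta=(k-n)/k$. Then $Q(i\notin T)=\delta x_i$, so $\sum_ix_i=k$. Maclaurin's inequality gives
$$\mathbb E_\pi\prod_{i\in S\setminus T}x_i\le\Big(k^{-1}\sum_ix_i\Big)^{k-n}=1.$$
Apply the variational inequality $\mathrm{KL}(Q\|\pi)\ge\mathbb E_Q\phi-\log\mathbb E_\pi e^\phi$ to $\phi(T)=\sum_{i\in S\setminus T}\log x_i$. With $\psi(x)=x\log x-x+1$, this yields
$$\delta\sum_i\psi(x_i)=\delta\sum_ix_i\log x_i\le a(S)^2.\tag{5}$$

**Step 2 (deleting a point).** Draw $T\sim\pi$. If $i\in T$, replace $i$ by a uniform element of $S\setminus T$. The result is a uniform $n$-subset of $S\setminus i$, so $x_i\ge e^{-\Delta}$.

For $y\ge0$ we have $\psi(e^y)=\int_0^yse^s\,ds\ge y^2/2$. From $e^y\ge1+y+y^2/2$ we also get
$$\psi(e^{-y})=1-(1+y)e^{-y}\ge\frac{y^2}{2+2y+y^2}.$$
Hence $\log^2x\le5\Delta^2\psi(x)$ for all $x\ge e^{-\Delta}$. By (5), $\sum_i\log^2x_i\le\sigma^2a(S)^2$.

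If $a(S)>0$, then $|a(S)-a(S\setminus i)|\le|\log x_i|/a(S)$, which proves (4). If $a(S)=0$, then $f=1$ on all $n$-subsets of $S$, and (4) is immediate.

**Step 3 (Poincaré inequality).** The last claim is trivial if $|V|=k$, so assume $|V|>k$. The chain that swaps a uniform element of $S$ with a uniform element of $V\setminus S$ has spectral gap $|V|/\{k(|V|-k)\}$ (Diaconis and Shahshahani, 1987).

Consider instead deleting a uniform $i\in S$ and adding a uniform element of $V\setminus(S\setminus i)$. This chain makes a swap with probability $(|V|-k)/(|V|-k+1)$ and otherwise stays, so its gap is at least $1/k$. Its Dirichlet form at a function $h$ is $\mathbb E\,\mathrm{Var}(h(S)\mid S\setminus i)$. Conditional means minimize squared error. Therefore any $h$ defined on subsets of sizes $k$ and $k-1$ satisfies
$$\mathrm{Var}\,h(S)\le\mathbb E\sum_{i\in S}\{h(S)-h(S\setminus i)\}^2.\tag{6}$$

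**Step 4 (exponential moments).** Let $|\lambda|\le1/\sigma$ and $G(\lambda)=\mathbb Ee^{\lambda(a(S)-\mathbb Ea(S))}$. Apply (6) to $h=e^{\lambda(a-\mathbb Ea(S))/2}$. By (4), each increment of the exponent is at most $1/2$ in absolute value. Using $|e^x-1|\le e^{1/2}|x|$ on this range, and (4) again,
$$G(\lambda)-G(\lambda/2)^2\le(e/4)\lambda^2\sigma^2G(\lambda).$$
Since $-\log(1-x)\le2x$ on $[0,e/4]$,
$$\log G(\lambda)\le2\log G(\lambda/2)+(e/2)\lambda^2\sigma^2.$$
Iterate, noting that $2^j\log G(2^{-j}\lambda)\to0$. This gives $\log G(\lambda)\le e\lambda^2\sigma^2$, and so $G(1/\sigma)+G(-1/\sigma)\le2e^e<32$. ∎

**Lemma B.2.** *Let $I$ be geometric on $\{1,2,\dots\}$ with success probability $e^{-a^2}$, where $a\ge0$. Then $\mathbb P(|\sqrt{\log I}-a|>u)\le2e^{-u^2}$ for all $u\ge0$.*

*Proof.* Markov's inequality gives $\mathbb P(I>e^{(a+u)^2})\le e^{a^2-(a+u)^2}\le e^{-u^2}$. The lower tail is empty if $u>a$. Otherwise a union bound gives $\mathbb P(I<e^{(a-u)^2})\le e^{(a-u)^2-a^2}\le e^{-u^2}$. ∎

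### B.2 Proof of Theorem 4.1

For the candidates in Step 1 of Algorithm 1, define
$$\xi=\max_i\Big[\max\Big\{L(C_i)-\widehat L(C_i),\ \max_g\big(R_g(C_i)-\widehat R_g(C_i)\big)\Big\}-\sqrt{\log i/b}\Big]_+ .$$
The candidates are independent of the validation sample, and every averaged variable lies in an interval of length one. Hoeffding's inequality gives
$$\mathbb P(\xi>u)\le(|\mathcal G|+1)\sum_{i\ge1}i^{-2}e^{-2bu^2}\le4|\mathcal G|e^{-2bu^2}.$$
Consequently,
$$\mathbb E\xi^2\le\frac{1+\log(4|\mathcal G|)}{2b}\le\zeta^2,\qquad\mathbb P(\xi>\zeta)\le1/n.\tag{7}$$

If $\rho\zeta\ge1$, then $\widehat C=1$ and both claims hold. Suppose $\rho\zeta<1$, and let $\mathbb Eg(X)\ge p$. Since $R_g$ is affine and $R_g(1)=-\alpha\mathbb Eg(X)\le-1/\rho$,
$$R_g(C^\circ)\le(1-\tau_1)R_g(C_{i^*})-\tau_1/\rho.$$
If $\tau_1=1$, the right side is at most $-\zeta$. If $\tau_1<1$, it is at most
$$\widehat D(C_{i^*})+\sqrt{\log i^*/b}+\xi-\tau_1/\rho=\xi-\zeta.$$
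As $\widehat C\ge C^\circ$, in both cases $R_g(\widehat C)\le\xi-\zeta$. Both claims now follow from (7). ∎

### B.3 Proof of Lemma 4.3

**Step 1 (first hitting times).** Extend the candidates to an infinite i.i.d. sequence. This does not change (3), since an index $i>e^\kappa$ has penalty greater than one. For $0\le l\le n$, let $I_l$ be the first $i$ with $\widehat\Phi(C_i)\le l/n$. Rounding $\widehat\Phi$ upward shows that $F(S,V)$ is within $1/n$ of
$$\min\Big\{1,\ \min_l\big[l/n+\sqrt{\log I_l/\kappa}\big]\Big\}.$$
Given $S$, the variable $I_l$ is geometric. Write its success probability as $\exp\{-a_l(S,V)^2\}$, with $a_l=I_l=\infty$ if that probability is zero. Define
$$\widetilde F(S,V)=\min\Big\{1,\ \min_l\big[l/n+a_l(S,V)/\sqrt\kappa\big]\Big\}.$$
Apply Lemma B.2 and a union bound over the levels with $a_l<\infty$. For every fixed $S$,
$$\|F(S,V)-\widetilde F(S,V)\|\le1/n+c\sqrt{\log n/\kappa}.\tag{8}$$

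**Step 2 (changing a training point).** For an $n$-subset $T\subseteq V$, let $f_l(T)$ be the probability that $\widehat\Phi\le l/n$ after ordering $T$ uniformly, overwriting, and applying $\mathcal A$. This function does not depend on $S$, and $\exp\{-a_l(S,V)^2\}=\bar f_l(S)$.

Suppose $T'$ arises from $T$ by replacing $v$ with $v'$. Couple their orderings so that they differ in one position. The list of $v'$ contains $Y_{v'}$, so overwriting produces $(X_{v'},Y_{v'})$ in that position with probability at least $\eta/W$. The law of the position under $T'$ is therefore at most $1+W/\eta$ times its law under $T$. The other positions are independent of it and have identical laws. Thus
$$f_l(T')\le e^\Delta f_l(T),\qquad\Delta=\log(1+W/\eta)\in[1,\,c\log(nB)],$$
where we used $m\le n^3$. Any two $n$-subsets are connected by such replacements. Hence $f_l$ is either identically zero, in which case we drop level $l$, or everywhere positive.

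**Step 3 (part (a)).** Apply Lemma B.1 to each remaining level with $k=n_1$, so that $\sigma\le c\Delta\sqrt{n/r}$. For uniform $S$, a union bound gives
$$\big\|\max_l|a_l(S,V)-\mathbb Ea_l(S,V)|\big\|\le c\,\sigma\log n.$$
The value $\widetilde F$ is $\kappa^{-1/2}$-Lipschitz in $(a_l)_l$ for the maximum norm. It is therefore within $c\sigma\log n/\sqrt\kappa$ of a constant in $L^2$. Combine this with (8) and $\kappa\ge K/(32\rho^2)$ to obtain (a).

**Step 4 (part (b)).** Each pool point is chosen to overwrite a position with probability $\eta$, whatever the pool size. The probability of keeping the position is at least $1-n^{-2}$. Given the initial tuple, the law of each position under $V$ thus dominates $1-n^{-2}$ times its law under $V'$.

Since $(1-n^{-2})^n\ge1/2$, we get $a_l(S,V)^2\le a_l(S,V')^2+\log2$. Hence $\widetilde F(S,V)\le\widetilde F(S,V')+\kappa^{-1/2}$. Applying (8) to both pools proves (b). ∎

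### B.4 Proof of Theorem 4.4

**Step 1 (hidden labels).** Consider an ideal experiment in which each unlabeled point has a hidden label drawn from $P(\cdot\mid X_v)$, and its list is formed like that of a fitting point. The triples (covariate, label, list) in $\mathcal F\cup\mathcal U_m$ are then i.i.d. Call them *records*.

Given $X_v=x$, let $\phi=dP(\cdot\mid x)/d\Gamma(\cdot\mid x)\le B$. Relative to the actual list, the ideal list has density $W^{-1}\sum_{i\le W}\phi(y_i)$. This density has second moment at most $1+B/W$. So the $\chi^2$ divergence between the algorithm's inputs in the two experiments is at most
$$(1+B/W)^m-1\le2/n^2,$$
and their total variation distance is at most $1/n$. For $\mu\in[0,1]$, the two values of $\mathbb E\{L(\widehat C)-\mu\}^2$ then differ by at most $1/n\le n/(rK)$. It suffices to work in the ideal experiment.

Given the validation sample, let $H(V)\in[0,1]$ be the average of $\overline F(S,V)$ over all $n_1$-subsets $S\subseteq V$. It is a symmetric function of the records in $V$. By exchangeability, Lemma 4.3(a) and Jensen's inequality,
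$$\|F(S,V)-H(V)\|\le\omega,\qquad\|\overline F(S,V)-H(V)\|\le\omega\tag{9}$$
whenever the index sets $S\subseteq V$ are chosen independently of the data. In this analysis $S$ may contain points whose labels are hidden.

**Step 2 (the center).** For a pool $V$ of $N$ i.i.d. records, put
$$\mu_{\rm val}=\mathbb E[H(V)\mid\text{validation sample}],\qquad\mu=\mathbb E\mu_{\rm val}.$$
Changing one validation point changes $\widehat\Phi$ uniformly by at most $(1+\rho)/b$. The same is then true of $F$ and of $\mu_{\rm val}$. By the Efron–Stein inequality,
$$\|\mu_{\rm val}-\mu\|\le(1+\rho)/\sqrt b\le\kappa^{-1/2}\le\omega.\tag{10}$$

The first candidate has zero penalty, and its tuple is overwritten somewhere with probability at most $1/n$. Before overwriting, the tuple has law $P^n$ and is independent of the validation sample. For any fixed $C$, Hoeffding's inequality gives $\mathbb E\widehat D(C)\le D(C)+\zeta$, as in (7). Also $\mathbb E\widehat L(C)=L(C)$. Since $F\le1$,
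$$\mu\le\ell(\mathcal A)+\rho\zeta+1/n.\tag{11}$$

**Step 3 (the budget concentrates).** Condition on the validation sample. The Hoeffding decomposition of $H$ on $N$ i.i.d. records $Z_v$ reads
$$H(V)=\mu_{\rm val}+\sum_{d=1}^N\ \sum_{I\subseteq V,\,|I|=d}h_d(Z_I),\qquad\sum_d\binom Nd\mathbb Eh_d^2\le1.$$
Each $h_d$ is symmetric and integrates to zero in each argument. Put $A_d=\sum_{I\subseteq\mathcal F,\,|I|=d}h_d(Z_I)$ for $d\le n_2$. These variables are orthogonal, and
$$\mathbb EA_d^2=\binom{n_2}d\mathbb Eh_d^2\le\Big(\frac{n_2}N\Big)^d\binom Nd\mathbb Eh_d^2.\tag{12}$$
Write $(k)_d=k(k-1)\cdots(k-d+1)$. Averaging over the unlabeled records and the random subset of $\mathcal F$ gives
$$G_l:=\mathbb E[H(V_{lj})\mid\text{records of }\mathcal F]=\mu_{\rm val}+\sum_{d=1}^{n_2}\frac{(k_l)_d}{(n_2)_d}A_d.$$
The $w_l$ are the Lagrange weights for evaluation at zero. Hence $\sum_lw_l=1$, and $\sum_lw_l(k_l)_d=0$ for $1\le d<q$. Let $\Lambda=\sum_l|w_l|\ge1$. Since $0\le(k_l)_d/(n_2)_d\le1$, orthogonality and (12) give
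$$\Big\|\sum_lw_lG_l-\mu_{\rm val}\Big\|\le\Lambda(n_2/N)^{q/2}.$$
Given the fitting records, $H(V_{l1}),\dots,H(V_{lJ})$ are i.i.d. in $[0,1]$ with mean $G_l$. Their average is thus within $J^{-1/2}$ of $G_l$ in $L^2$. Remove the conditioning and use (9) and (10):
$$\|\widehat\mu-\mu\|\le\Lambda\big\{2\omega+J^{-1/2}+(n_2/N)^{q/2}\big\}.\tag{13}$$

**Step 4 (the selected set fits the budget).** Let $V_*=\mathcal F\cup\mathcal U_m$ and $F_*=F(S_0,V_*)$. Let $S_j$ be the first $n_1$ records of $U_j$. By (9), both $F_*$ and $\overline F(S_j,V_*)$ are within $\omega$ of $H(V_*)$ in $L^2$. By Lemma 4.3(b),
$$\overline F(S_j,V_*)\le\overline F(S_j,U_j)+\omega.$$
Given the validation sample, the variables $\overline F(S_j,U_j)$ are i.i.d. in $[0,1]$ with mean $\mu_{\rm val}$. Averaging over $j$ and using (10) yields
$$\|(F_*-\mu)_+\|\le4\omega+J^{-1/2}.$$
Next, $L(C^\circ)\le\min\{1,L(C_{i^*})+\tau_1\}$, and
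$$L(C_{i^*})+\tau_1\le\widehat\Phi(C_{i^*})+(1+\rho)\sqrt{\log i^*/b}+\xi+\rho\zeta.$$
Because $\kappa\le b/(1+\rho)^2$, it follows that $L(C^\circ)\le F_*+\xi+\rho\zeta$. The proof of (7) also applies in the ideal experiment, so
$$\|(L(C^\circ)-\mu)_+\|\le4\omega+J^{-1/2}+2\rho\zeta.\tag{14}$$

**Step 5 (enlargement).** The sizing sample is independent of $C^\circ$, so $\|\widehat s-L(C^\circ)\|\le b^{-1/2}\le\omega$. By the choice of $\tau_2$, the size $L(\widehat C)$ is within $|\widehat s-L(C^\circ)|$ of $\max\{\widehat s,\widehat\mu\wedge1\}$. Therefore
$$|L(\widehat C)-\mu|\le|\widehat\mu-\mu|+(L(C^\circ)-\mu)_++2|\widehat s-L(C^\circ)|.$$
Together with (13) and (14), this gives
$$\|L(\widehat C)-\mu\|\le c\Lambda\big\{\omega+\rho\zeta+J^{-1/2}+(n_2/N)^{q/2}\big\}.\tag{15}$$

It remains to insert the parameters. We have $(n_2/N)^q\le(n_2/m)^{q/(q+1)}$ and $J^{-1}\le4(n_2/m)^{q/(q+1)}$. Since $\lfloor b/q\rfloor\ge b/(2q)$ and $q^q/q!\le e^{q-1}$,
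$$\Lambda\le\sum_{l=0}^{q-1}\frac{(2qn_2/b)^{q-1}}{l!\,(q-1-l)!}=\frac{(4qn_2/b)^{q-1}}{(q-1)!}\le\Big(\frac{4en_2}b\Big)^{q-1}\le\Big(\frac{cn}r\Big)^{q-1}.$$
Finally, $K\le n$ implies $\zeta\le c\log^2(nB|\mathcal G|)\sqrt{n/(rK)}$. Now (11), (15) and Step 1 prove the theorem. ∎

### B.5 Proof of Theorem 4.6

Constants in this proof may depend on $\alpha$, and $n$ is large.

**Step 1 (common scheme).** Let $n_0=\lceil1/\alpha\rceil$ and $n'=n-n_0$. Each base method below trains on $n'$ points and calibrates on the other $n_0$, so its conformal threshold is one of the calibration scores. Training either *succeeds* and returns a score $\mathbb I\{y\notin G_\theta(x)\}$, or returns the zero score. In the latter case the output is $\mathcal Y$, whatever the calibration data.

We construct laws $P_{\theta,t}$, with $\theta$ in a finite set, under which $Y\in G_\theta(X)$ almost surely and $L(G_\theta)\le1/4$. Successful training returns the true $\theta$. The base method then outputs $G_\theta$ or $\mathcal Y$, and $D=0$. We exhibit two values of $t$.

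- At the *easy* value, training succeeds with probability at least $0.95$ for every $\theta$. Then $\ell(\mathcal A)\le0.3$, so a faithful wrapper has $\mathbb EL(\widehat C)\le0.35$.
- At the *hard* value, coverage forces $\mathbb EL(\widehat C)\ge0.6$ on average over a uniform $\theta$.

Thus, for some $\theta$, the mean size changes by at least $1/4$ over the interval $\mathcal I$ between these values. Fix this $\theta$, and let $\bar\sigma$ be the supremum over $t\in\mathcal I$ of the standard deviation of $L(\widehat C)$.

The likelihood will depend on $t$ only through $k$ independent $\mathrm{Bernoulli}(t)$ variables, so the Fisher information is $k/\{t(1-t)\}$. Suppose $P_X$ does not depend on $t$. Differentiate the mean, which is a finite sum, and apply Cauchy–Schwarz to obtain
$$\frac14\le\bar\sigma\int_{\mathcal I}\sqrt{\frac k{t(1-t)}}\,dt.\tag{16}$$

**Step 2 (a rare covariate; part (a)).** Let $d=50(n+r)$, $\Theta=\mathcal Y^{[d]}$ and $\mathcal X=[d]\sqcup\Theta$. Fix a label $y_0$. With probability $t$, let $(X,Y)=(\theta,y_0)$. Otherwise let $X$ be uniform on $[d]$ and $Y=\theta(X)$. Put $G_\theta(x)=\{\theta(x)\}$ on $[d]$ and $G_\theta(x)=\{y_0\}$ on $\Theta$.

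Training succeeds if some covariate lies in $\Theta$, and reads $\theta$ from the first such covariate. This base method does not depend on the true $\theta$, so calls to it reveal nothing beyond the data.

The value $t=3/n'$ is easy, because $e^{-3}<0.05$. At $t=0$, the test covariate is absent from the labeled data with probability at least $0.98$. On that event its label is uniform given the test covariate and everything the wrapper has seen. Averaged over $\theta$, coverage is therefore at most $0.02+\mathbb EL(\widehat C)$. So $t=0$ is hard.

Here $k=n+r+m$. The functional $L$ itself depends on $t$, with derivative at most one in absolute value, which adds $3/n'$ to the right side of (16). The integral in (16) is at most $\pi\sqrt{3k/n'}$. Hence $\bar\sigma^2\ge cn/(n+r+m)$, proving (a).

**Step 3 (a rare label; part (c)).** Keep $d$ and $\Theta$. Let $X$ be uniform on $[d]$, and add the elements of $\Theta$ as labels of $\nu$-measure zero. Let $Y=\theta$ with probability $t$, and $Y=\theta(X)$ otherwise. Put $G_\theta(x)=\{\theta(x)\}\cup\Theta$. Training reads $\theta$ from the first label in $\Theta$, if there is one.

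The easy and hard values are those of Step 2. Now $P_X$ does not depend on $t$, and $k=n+r$. So (16) proves (c).

**Step 4 (extra labels).** Let $r\le n$ and $d=\lfloor n/2-10\sqrt n\rfloor$. Take $X$ uniform on $\mathbb F_7^d$, $\theta\in\mathbb F_7^d$ and $\mathcal Y=\mathbb F_7\cup\{\star\}$. Independently of $X$, let $Y=\langle\theta,X\rangle$ with probability $t$, and $Y=\star$ otherwise. Put $G_\theta(x)=\{\langle\theta,x\rangle,\star\}$. Each label other than $\star$ gives a linear equation for $\theta$, and training succeeds if these equations have exactly one solution. Again the base method does not depend on the true $\theta$.

At $t=1/2$, Chebyshev's inequality gives at least $d+3$ training equations with probability at least $0.99$. Also, $d+3$ uniform vectors fail to span $\mathbb F_7^d$ with probability at most $7^d\,7^{-(d+3)}$. So $t=1/2$ is easy.

Let $t_0=(n/2-20\sqrt n)/(n+r)$, which lies in $[0.24,0.5]$. At $t_0$, Chebyshev's inequality shows that the whole labeled sample gives at most $d-3$ equations with probability at least $0.99$. Let $E$ be the event that the test covariate lies outside the span of their covariates. Then $\mathbb P(E)\ge0.98$.

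On $E$, the value $\langle\theta,X\rangle$ is uniform given the data and $X$. Each of the eight labels then has conditional probability at least $t_0/7$. Coverage implies
$$\frac1{10}\ge\frac{8t_0}7\,\mathbb E\Big[\mathbb I_E\Big(1-\int\widehat C(X,y)\,\nu(dy)\Big)\Big].$$
Thus $\mathbb EL(\widehat C)\ge0.98-7/(80t_0)>0.6$, and $t_0$ is hard.

The interval $\mathcal I$ has length at most $20(r+\sqrt n)/n$. Here $k=n+r$, so the information on $\mathcal I$ is at most $11n$. By (16),
$$\bar\sigma^2\ge c\min\{1,n/r^2\}.\tag{17}$$

**Step 5 (number of calls).** Let $r\le n$ and $\lambda=\log M\ge\log2$. If $\lambda>c_1r$, for a small constant $c_1\le1$ chosen below, then (17) already proves (b). Assume $\lambda\le c_1r$.

Let $X$ be uniform on $[400n^2]$. The parameter $\theta$ assigns to each $x$ an ordered pair $(\theta_+(x),\theta_-(x))$ of distinct labels, and $G_\theta(x)$ consists of these two labels. Let $Y=\theta_+(X)$ with probability $t$, and $Y=\theta_-(X)$ otherwise. Call an example *positive* if $y=\theta_+(x)$.

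The base method now depends on $\theta$. Its training succeeds exactly when

- the $n'$ training covariates are distinct,
- every training label lies in the corresponding set $G_\theta(x)$, and
- at least $n'/2-5\sqrt n$ training examples are positive.

The labeled covariates and the test covariate are all distinct with probability at least $0.99$. With Chebyshev's inequality, this shows that $t=1/2$ is easy. We claim that $t=1/2-\gamma$ is hard, where
$$\gamma=c_2(\sqrt n+\sqrt{r\lambda})/n$$
and $c_2$ is a large constant. Once $c_2$ is fixed, choose $c_1$ so that $\gamma\le1/4$.

Consider a *blind* run of the wrapper, with the same data and seed, in which every call returns $\mathcal Y$. The actual and blind runs agree unless training succeeds on some blind query.

Condition on the seed and the data, with distinct labeled covariates. The blind queries are then fixed, and the pairs $\theta(x)$ are independent across $x$. Each observed example is positive with probability $t$, independently of the others. Any example $(x,y)$ outside the labeled sample has $y\in G_\theta(x)$ with probability at most $1/4$.

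Take a query with distinct training covariates. Let $j$ be the number of its training examples that are outside the labeled sample.

*Case 1: $j>\lambda+4$.* The query succeeds with probability at most $4^{-j}\le1/(256M)$.

*Case 2: $j\le\lambda+4$.* Its training part omits $s=r+n_0+j$ observed examples. By Hoeffding's inequality, at least $ts-\sqrt{s(\lambda+6)/2}$ of these are positive, except with probability $e^{-\lambda-6}\le1/(256M)$. By Chebyshev's inequality, the whole labeled sample has at most $t(n+r)+10\sqrt n$ positive examples, except on a single event of probability at most $0.005$ common to all queries.

Outside these events, the number of positive training examples in the query is at most
$$t(n'-j)+10\sqrt n+\sqrt{s(\lambda+6)/2}+j\ \le\ n'/2-\gamma n'+10\sqrt n+c_3\sqrt{r\lambda}.$$
Here $c_3$ depends only on $\alpha$, because $\log2\le\lambda\le r$. For large $c_2$, the right side is less than $n'/2-5\sqrt n$, and the query fails.

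A union bound shows that the two runs differ with probability at most $0.01+0.005+1/256<0.02$. The label at a new covariate is uniform given the data, so the blind output has coverage at most $0.01$ plus its expected size. Passing between the two runs changes coverage and expected size by at most $0.02$ each. Hence $0.9\le\mathbb EL(\widehat C)+0.05$, which proves the claim.

For fixed $\theta$, the wrapper combined with its base method is a fixed randomized function of the data. So (16) applies with $k=n+r$ and $|\mathcal I|=\gamma$. It gives
$$\bar\sigma^2\ge\frac c{n\gamma^2}\ge c'\min\Big\{1,\frac n{r\lambda}\Big\},$$
which completes the proof of (b). ∎

### B.6 Proof of Corollary 4.7

The lower bound is the larger of Theorem 4.6(a) and (b), since $n+r+m\le2(n+m)$.

For the upper bounds, running the base method once is faithful and has variance at most $1/4$. This suffices if $r<4$ or $m<2n$, since then $v\ge1/3$. Otherwise, discard the unlabeled points beyond $n^3$ and apply Theorem 4.4 with $B=8$.

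If $m\ge n^3$, take $q=1$. Since $1/n\le n/(rK)$, we get $\varepsilon^2=O(n\log^4n/(rK))$.

If $r=n$, take $q=\lceil\sqrt{\log n}\rceil$ and put $m'=m\wedge n^3$. Then $(m'/n)^{1/(q+1)}\le e^{2\sqrt{\log n}}$, so
$$\varepsilon^2\le e^{O(\sqrt{\log n})}\Big(\frac1K+\frac n{m'}\Big)\le e^{O(\sqrt{\log n})}\Big(\frac1K+\frac n{n+m}\Big).$$

When $\varepsilon\le1/40$, Algorithm 1 is faithful by Theorems 4.1 and 4.4, and has variance at most $\varepsilon^2$. When $\varepsilon>1/40$, the base method itself has variance at most $1/4\le400\varepsilon^2$. Hence $v^*\le\min\{1/4,400\varepsilon^2\}$, which gives both upper bounds. ∎
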